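# The Exact Regret Exponent of Thompson Sampling in Dueling Bandits with Qualitative Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In the qualitative dueling bandit problem, each pull returns a grade on an ordinal scale, and the best arm is defined through pairwise comparisons. Xu, Honda and Sugiyama (2018) found that Thompson sampling for the Borda winner can have polynomial regret, although it performs well on real data. They left open the condition for sub-polynomial regret and suspected that failure is rare. We answer both questions, for any number $K$ of arms and all instances outside an explicit null set. Each instance has an index $\rho$, given by a finite-dimensional optimization of Kullback–Leibler divergences. The expected regret is $T^{1-\rho+o(1)}$ if $\rho\le1$ and $O(\log T)$ if $\rho>1$. The same formula, together with the exponents of the regret tail, holds for a general class of winners. For uniformly random instances with at least three grades, the probability of polynomial Borda regret is of order $K^{-1/2}$, up to a factor $\sqrt{\log K}$. Even so, the Bayesian regret under the algorithm's own prior is $T^{1-o(1)}$ for every $K\ge3$.

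## 1 Introduction

In a stochastic multi-armed bandit, an agent pulls one of $K$ arms in each round and observes a sample from the distribution of that arm. Thompson sampling (Thompson 1933) draws a model from the posterior and pulls the best arm of that model. Its behavior is well understood when the best arm is the one with the largest mean.

When the feedback is a grade, such as the relevance of a document or the severity of a side effect, a mean is not available. The *qualitative dueling bandit* (QDB) problem (Busa-Fekete et al. 2013; Xu, Honda and Sugiyama 2018) compares two arms by the probability that one receives the higher grade, and selects a winner by a voting rule. Under the Borda rule, the order of two arms can depend on the distribution of a third. An arm that is clearly bad may therefore carry information that the agent needs, and Thompson sampling seldom pulls such an arm.

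Xu, Honda and Sugiyama (2018) exhibited a three-armed instance on which *Thompson Borda sampling* has regret at least $T^{3/32-o(1)}$, provided that two of the three distributions are revealed to it. They also observed very good performance on web search data. They suggested that bad instances are rare, and posed the problem of finding the condition for sub-polynomial regret.

We solve this problem by computing the regret exponent. We define an index $\rho(P)$ of the instance $P$ and prove that, outside an explicit null set of instances,

$$
\lim_{T\to\infty}\frac{\log\mathbb E[R_T]}{\log T}=\max\{0,\,1-\rho(P)\},
$$

and that $\mathbb E[R_T]=O(\log T)$ whenever $\rho(P)>1$. The result concerns the unmodified algorithm, with any number of arms and grades. It extends to almost every instance of any semialgebraic winner rule that respects stochastic dominance. We then use the index to measure how often Thompson Borda sampling fails.

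The main difficulty is that the probability of pulling an arm depends on how often all the other arms have been pulled, so the counts form a coupled nonlinear system. We show that this system does not have to be solved. After an initial run of bad luck of probability $T^{-o(1)}$, Thompson sampling visits the arms one at a time, and it can be led to any prescribed vector of counts of order $\log T$. The exponent is therefore the value of a static optimization problem.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 treats general winners and Section 5 the Borda winner. Section 6 works out an example. The proofs are in the appendices.

## 2 Related Work

Two lines of work are relevant. The first concerns winners defined by comparisons. With duel feedback, the Borda winner was studied by Jamieson et al. (2015) and Saha, Koren and Mansour (2021), and other tournament solutions by Ramamohan, Rajkumar and Agarwal (2016). With qualitative feedback, the closest work is Xu, Honda and Sugiyama (2018). Besides the example above, they gave a confidence-bound algorithm with logarithmic Borda regret. Polynomial regret is thus a property of Thompson sampling, and is not forced by the problem.

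The second line concerns the success and failure of Thompson sampling. For the largest mean, it is asymptotically optimal with Bernoulli rewards (Kaufmann, Korda and Munos 2012; Agrawal and Goyal 2013) and with categorical rewards (Riou and Honda 2020). Honda and Takemura (2014) showed that some priors cause polynomial regret for Gaussian rewards. Russo and Van Roy (2018) gave examples in which it neglects informative actions that cannot be optimal. Sellke and Valiant (2026) proved that it makes at most twice as many mistakes as the Bayes-optimal policy when independent arms are ranked by individual scores. Theorem 4 shows that no such guarantee holds for the Borda winner, even with independent arms. For the greedy algorithm, an instance-wise characterization of linear regret was given by Slivkins, Xu and Zuo (2025).

Fan and Glynn (2025) proved polynomial lower bounds on the regret tails of asymptotically optimal algorithms in the classical problem, with matching upper bounds for KL-UCB. Their mechanism, an unlucky start of the better arms, is the starting point of our Lemma 4. We also use the comparison of pulling probabilities of Agrawal and Goyal (2013), and posterior large deviations of the kind used by Russo (2020). We know of no earlier determination of the regret exponent of Thompson sampling when the order of two arms depends on the others.

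## 3 Problem Formulation

There are $K\ge2$ arms and $L\ge2$ grades. Let $\mathcal P$ be the set of distributions on $[L]$, with the $\ell_1$ norm $\|\cdot\|$, and let $e_l$ be the point mass at $l$. A *profile* is an element of $\mathcal P^K$. It is *positive* if all its entries are positive. An *instance* is a positive profile $P=(P_1,\dots,P_K)$. In round $t$, the agent pulls an arm $i_t$ and observes an independent sample from $P_{i_t}$.

For $q\in\mathcal P$, put $w_q(l)=\sum_{k<l}q(k)+q(l)/2$. The probability that $q'$ beats $q$, with ties split evenly, is $\mu(q',q)=\langle q',w_q\rangle$. The Borda score of arm $i$ in a profile $\theta$ is

$$
B_i(\theta)=\frac1{K-1}\sum_{j\ne i}\mu(\theta_i,\theta_j).
$$

More generally, a *winner rule* is a family of disjoint, relatively open sets $W_1,\dots,W_K\subset\mathcal P^K$ whose union has full Lebesgue measure. Arm $i$ wins on $W_i$. For $S\subset[K]$, define

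$$
W_S=\bigcup_{i\in S}W_i,\qquad F_S=\operatorname{cl}W_S,\qquad O_S=\mathcal P^K\setminus F_{[K]\setminus S}.
$$

Then $W_S\subset O_S\subset F_S$, and these three sets differ by null sets.

Write $q\succ q'$ if $\sum_{k\le l}q(k)<\sum_{k\le l}q'(k)$ for all $l<L$. We assume throughout that the rule respects this dominance relation.

> **(D)** If $\emptyset\ne S\subsetneq[K]$ and $\theta_i\succ\theta_j$ for all $i\in S$ and $j\notin S$, then no arm outside $S$ wins at $\theta$.

The hypothesis of (D) is an open condition, so it implies $\theta\in O_S$. The Borda rule satisfies (D). So does every tournament solution contained in the top cycle, such as the Copeland, uncovered or Banks set, when its member of smallest index is declared the winner.

> **Algorithm 1: Thompson sampling for a winner rule**
>
> 1. Pull each arm $t_0$ times, where $t_0\ge1$ is fixed.
> 2. In each later round, let $n_j$ and $q_j$ be the number and the empirical distribution of the observations of arm $j$. Draw $\theta$ from $\Pi=\bigotimes_j\operatorname{Dir}(n_jq_j+\mathbf 1)$ and pull the winner at $\theta$.

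We call $(n_j,q_j)$ the *data* of arm $j$, and write $\Pi_t$ for the posterior used in round $t$. For the Borda rule, Algorithm 1 is Thompson Borda sampling.

Label the arms so that $P\in W_1$. Fix a nonempty set $E\subset[K]\setminus\{1\}$ of arms whose pulls count as mistakes, and let $M_T=\sum_{t\le T}\mathbf 1\{i_t\in E\}$. For the Borda rule we take $E=[K]\setminus\{1\}$. The regret is then $R_T=\sum_{t\le T}\Delta_{i_t}$ with $\Delta_i=B_1(P)-B_i(P)$, and it lies between $M_T\min_{i\ne1}\Delta_i$ and $M_T$.

## 4 Qualitative Dueling Bandit with a General Winner

The regret is governed by states in which a set $U$ of arms is neglected, while the other arms are known accurately. Call $U\subset[K]$ *admissible* if $U\neq\emptyset$ and $E\not\subset U$. For $G\subset\mathcal P^K$, let

$$
G[U]=\{\vartheta\in\mathcal P^U:(\vartheta,P_{[K]\setminus U})\in G\}
$$

be the slice on which the arms outside $U$ have their true distributions.

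A *configuration* is a triple $(U,x,Q)$ with $U$ admissible, $x\in[0,\infty)^U$ and $Q\in\mathcal P^U$. It describes a state in which each arm $j\in U$ has $x_j\log T$ observations with empirical distribution $Q_j$. Put $D(\vartheta)=\sum_{j\in U}x_j\operatorname{KL}(Q_j\|\vartheta_j)$ and

$$
a=D(P_U),\qquad b=\inf_{F_U[U]}D,\qquad g=\inf_{F_{E\setminus U}[U]}D, \tag{1}
$$

with $0\cdot\infty=0$ and $\inf\emptyset=\infty$. By (D), the slice $F_U[U]$ contains a positive point, so $b<\infty$.

These quantities have simple meanings. The observations of the neglected arms have probability about $T^{-a}$. The algorithm waits about $T^b$ rounds before it pulls one of these arms again. Meanwhile it makes mistakes at a rate of about $T^{-g}$.

We exclude instances whose slices touch a winning region without entering it. The instance is *regular* if, for every admissible $U$,

$$
F_U[U]\subset\operatorname{cl}(O_U[U])\qquad\text{and}\qquad F_{E\setminus U}[U]\subset\operatorname{cl}(O_E[U]). \tag{2}
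$$

**Proposition 1.** *If the sets $W_i$ are semialgebraic, then almost every instance is regular.*

The proof is in Appendix A. The proposition covers all the rules named in Section 3.

Our first theorem describes the tail of $M_T$. For $y\in(0,1)$, define

$$
I(y)=\inf\{a:\ \min(1,b)-g\ge y\},
$$

where the infimum is over configurations. This function is nondecreasing. Let $I(y+)$ be its right limit.

**Theorem 1.** *For every regular instance and every $y\in(0,1)$, Algorithm 1 satisfies*

$$
-I(y+)\le\liminf_{T\to\infty}\frac{\log\mathbb P[M_T\ge T^y]}{\log T}\le\limsup_{T\to\infty}\frac{\log\mathbb P[M_T\ge T^y]}{\log T}\le-I(y).
$$

*In particular, the limit exists and equals $-I(y)$ for all but countably many $y$.*

The proof is in Appendix B. To state the consequence for the expectation, define the index

$$
\rho(P)=\inf\left\{\frac{a+g}{b}:\ (U,x,Q)\text{ is a configuration with }1\notin U\text{ and }b>0\right\}. \tag{3}
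$$

**Theorem 2.** *For every regular instance, Algorithm 1 satisfies*

$$
\lim_{T\to\infty}\frac{\log\mathbb E[M_T]}{\log T}=\max\{0,\,1-\rho(P)\}.
$$

*If $\rho(P)>1$, then $\mathbb E[M_T]=O(\log T)$.*

The proof is in Appendix C. Polynomial regret thus occurs exactly when $a+g<b$ for some set of neglected arms that does not contain the winner. In such a state, the winner and a competitor are both known accurately, and the algorithm keeps confusing them because it knows too little about the other arms. The index does not involve $t_0$, so no fixed amount of initial exploration changes the exponent.

## 5 Qualitative Dueling Bandit with the Borda Winner

For the Borda rule, regularity can be checked directly. Put $h_i=w_{P_1}-w_{P_i}$. Call an instance *generic* if arm 1 is its unique Borda winner and

$$
|U|\max_l h_i(l)+\sum_{k\notin U}\langle P_k,h_i\rangle\ne0
\quad\text{for all }i\ne1\text{ and }\emptyset\ne U\subset[K]\setminus\{1,i\}. \tag{4}
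$$

The left-hand side is the largest value of $(K-1)(B_i-B_1)$ that can be obtained by changing the arms in $U$. Up to relabeling, almost every instance is generic.

**Theorem 3.** *On every generic instance, the regret of Thompson Borda sampling is*

$$
\mathbb E[R_T]=\begin{cases}T^{\,1-\rho(P)+o(1)}&\text{if }\rho(P)\le1,\\ O(\log T)&\text{if }\rho(P)>1.\end{cases}
$$

*It is therefore sub-polynomial if and only if $\rho(P)\ge1$. Moreover, with $p_*=\min_kP_k(1)$,*

$$
\rho(P)\ge\frac{K}{\log(1/p_*)}\ \min_{i\ne1}\left(\frac{\Delta_i}{\|P_1-P_i\|}\right)^2. \tag{5}
$$

The proof is in Appendix D. By (5), failure requires a competitor whose score gap is small compared with its distance from the winner. The factor $K$ appears because each third arm has weight only $1/(K-1)$ in the scores.

This suggests that failure becomes rare as the number of arms grows. The next theorem gives the rate. Let $\Pr$ denote probability when $P_1,\dots,P_K$ are independent and uniform on $\mathcal P$, which is the prior used by the algorithm.

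**Theorem 4.** *For each $L\ge3$ there are constants $c_L,C_L>0$ such that, for all $K\ge3$ and $\varepsilon\in(0,1]$,*

$$
\Pr[\rho(P)\le1]\le C_L\sqrt{\frac{\log K}{K}},\qquad \Pr[\rho(P)<\varepsilon]\ge c_L\sqrt{\frac{\varepsilon}{K}}.
$$

*For every fixed $K\ge3$, the Bayesian regret of Thompson Borda sampling under this prior is $T^{1-o(1)}$, whereas there is a policy whose Bayesian expected number of mistakes is $O(T^{2/3})$.*

The proof is in Appendix E. For uniformly random instances with many arms, this confirms the suspicion of Xu, Honda and Sugiyama (2018). It also shows that the rare failures make the average regret almost linear.

## 6 An Example

We evaluate the index on the instance used in the proof of Theorem 2 of Xu, Honda and Sugiyama (2018). For $0<\varepsilon\le1/20$, let

$$
P_1=(\varepsilon,\varepsilon,1-4\varepsilon,\varepsilon,\varepsilon),\quad
P_2=(\varepsilon,\tfrac14+\varepsilon,\tfrac12-4\varepsilon,\tfrac14+\varepsilon,\varepsilon),\quad
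P_3=(\tfrac12,\tfrac14,\varepsilon,\tfrac14-2\varepsilon,\varepsilon).
$$

Since $\mu(P_3,P_1)\le1/4$ and $\max h_3\le1/8$, every change of arm 2 leaves $2(B_3-B_1)\le-3/8$. Hence $g=\infty$ for $U=\{2\}$. If arm 3 is changed to $\vartheta$, then $B_2-B_1=(\vartheta(4)-\vartheta(2))/16$. The instance is therefore generic, and only $U=\{3\}$ matters. By homogeneity we take $x=1$.

For an upper bound on $\rho$, take $Q=P_3$, so that $a=0$. Moving mass $\varepsilon$ from grade 2 to grade 4 gives $g\le2\varepsilon^2/(1/4-\varepsilon)\le10\varepsilon^2$. Arm 3 has score at most $1/4$ and needs score at least $1/2$ to win, so Pinsker's inequality gives $b\ge1/8$.

For a lower bound, let $Q$ be arbitrary. Arm 3 wins at $\vartheta=\frac25Q+\frac35e_5$, so $b\le\log(5/2)<1$. Arm 2 can win only if $\|\vartheta-P_3\|\ge2\varepsilon$, so Pinsker's inequality gives $a+g\ge\varepsilon^2$. Hence

$$
\mathbb E[R_T]=T^{\,1-\rho+o(1)}\qquad\text{with}\qquad\varepsilon^2\le\rho\le80\varepsilon^2 .
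$$

The exponent is at least $4/5$ and tends to 1 as $\varepsilon\to0$. No distribution has to be revealed to the algorithm.

## 7 Conclusions

We determined the exponents of the expected regret and of the regret tail of Thompson sampling for general winners in the QDB problem. For the Borda winner, this gives the condition for sub-polynomial regret. It also gives the frequency of failure among uniformly random instances, up to a factor $\sqrt{\log K}$.

The results are asymptotic in $T$, and they exclude instances with zero entries or with equality in (4). At $\rho=1$ we prove only that the regret is $T^{o(1)}$. The rates in these boundary cases remain open.

## A Preliminaries

Give each arm $j$ an independent stream of i.i.d. samples from $P_j$, read in order as the arm is pulled. Let $\hat P_j(n)$ be the empirical distribution of its first $n$ samples. We use the standard bound for types and the Bretagnolle–Huber–Carol inequality:

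$$
\mathbb P[\hat P_j(n)=q]\le e^{-n\operatorname{KL}(q\|P_j)},\qquad
\mathbb P[\|\hat P_j(n)-P_j\|\ge\delta]\le2^Le^{-n\delta^2/2}. \tag{6}
$$

We also use $\frac12\|q-q'\|^2\le\operatorname{KL}(q\|q')\le\sum_l(q(l)-q'(l))^2/q'(l)$. For the data $z=(n_j,q_j)_{j\in S}$ of a set $S$ of arms, put

$$
\varphi(z)=\exp\Big(-\sum_{j\in S}n_j\operatorname{KL}(q_j\|P_j)\Big).
$$

By (6), the probability that these data ever occur is at most $\varphi(z)$.

**Lemma 1.** *Let $q$ be the empirical distribution of $n$ observations, and let $\vartheta\sim\operatorname{Dir}(nq+\mathbf1)$.*

1. *The density of $\vartheta$ with respect to the uniform probability on $\mathcal P$ lies between $e^{-n\operatorname{KL}(q\|\vartheta)}$ and $(n+1)^Le^{-n\operatorname{KL}(q\|\vartheta)}$.*
2. *$\mathbb P[\|\vartheta-q\|\ge\delta]\le(n+1)^Le^{-n\delta^2/2}$.*
3. *$\mathbb P[\vartheta(l)>u]\ge(1-u)^{n+L}$ for all $l$ and $u\in(0,1)$.*

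*Proof.* The density is $e^{-n\operatorname{KL}(q\|\vartheta)}/Z$ with $Z\le1$. By the Dirichlet integral, $1/Z$ equals $\binom{n+L-1}{L-1}$ times the probability that $n$ samples from $q$ have empirical distribution $q$. This proves (1), and (2) follows by Pinsker's inequality. Finally, $\vartheta(l)$ is distributed as an order statistic of $n+L-1$ independent uniform variables, and it exceeds $u$ if all of them do. ∎

**Lemma 2.** *Let $X_1,\dots,X_T\in\{0,1\}$ be adapted, with conditional means $p_t$. For $m>0$, each of the events*

$$
\textstyle\sum_t X_t\ge2\sum_t p_t+m\qquad\text{and}\qquad\sum_t p_t\ge2\sum_t X_t+2m
$$

*has probability at most $e^{-m}$.*

*Proof.* Apply Markov's inequality to the supermartingales $\exp\sum_t(X_t-2p_t)$ and $\exp\sum_t(p_t/2-X_t)$. ∎

Say that a sequence of data *converges to $(U,x,Q)$ at speed $s\to\infty$* if $n_j/s\to x_j$ and $q_j\to Q_j$ for $j\in U$, while $n_k/s\to\infty$ and $q_k\to P_k$ for $k\notin U$.

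**Lemma 3.** *If the instance is regular and the data converge to a configuration at speed $s$, then*

$$
\frac{\log\Pi(W_U)}s\to-b,\qquad
\limsup\frac{\log\Pi(W_{E\setminus U})}s\le-g,\qquad
\liminf\frac{\log\Pi(W_E)}s\ge-g.
$$

*Proof.* Let $F$ be closed and $\delta>0$. By Lemma 1(2), the profiles with $\|\theta_k-P_k\|>\delta$ for some $k\notin U$ have posterior mass $e^{-\omega(s)}$. Let $F^\delta$ be the rest of $F$. By Lemma 1(1), applied to the arms in $U$,

$$
\Pi(F^\delta)\le s^{O(1)}\exp\Big(-\inf_{\theta\in F^\delta}\sum_{j\in U}n_j\operatorname{KL}(q_j\|\theta_j)\Big).
$$

The map $(x,q,\vartheta)\mapsto x\operatorname{KL}(q\|\vartheta)$ is lower semicontinuous, and the sets $F^\delta$ are compact. Letting $s\to\infty$ and then $\delta\to0$ gives $\limsup s^{-1}\log\Pi(F)\le-\inf_{F[U]}D$.

Next let $O$ be open, and let $\vartheta\in O[U]$ be positive. Take a small product neighborhood of $(\vartheta,P_{[K]\setminus U})$ inside $O$. Its factors outside $U$ have posterior mass tending to one. Apply Lemma 1(1) to the other factors and shrink the neighborhood. This gives $\liminf s^{-1}\log\Pi(O)\ge-D(\vartheta)$. Positive points are dense in $O[U]$, and $D$ is continuous as a map into $[0,\infty]$. Therefore $\liminf s^{-1}\log\Pi(O)\ge-\inf_{\operatorname{cl}(O[U])}D$.

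Since $\Pi(W_S)=\Pi(O_S)=\Pi(F_S)$, the three claims follow from (2). ∎

*Proof of Proposition 1.* Fix $S$ and an admissible $U$, and project onto the coordinates outside $U$. By the triviality theorem of Hardt (1980), the base has a finite semialgebraic partition such that, over each piece, the pair $(F_S,O_S)$ is homeomorphic, compatibly with the projection, to the product of that piece with a fixed pair of sets. The set $O_S$ is dense in $F_S$. Over the interior of a piece, it is therefore dense in each fiber. These interiors cover the base up to a null set. Thus $F_S[U]=\operatorname{cl}(O_S[U])$ for almost every $P$. Taking $S=U$ and $S=E$ gives (2). ∎

## B Proof of Theorem 1

We first show that every allocation of order $s$ can be reached at no exponential cost beyond that of its observations.

**Lemma 4.** *Let $x\in(0,\infty)^K$, $Q\in\mathcal P^K$ and $\delta>0$. Let $\mathcal A_s$ be the event that, after $\sum_j\lceil x_js\rceil$ rounds, every arm $j$ has $n_j=\lceil x_js\rceil$ and $\|q_j-Q_j\|<\delta$. Then*

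$$
\liminf_{s\to\infty}\frac{\log\mathbb P[\mathcal A_s]}s\ge-\sum_{j=1}^Kx_j\operatorname{KL}(Q_j\|P_j).
$$

*Proof.* **An order of the arms.** The right-hand side is continuous in $Q$, so it suffices to treat a dense set of profiles $Q$. We may thus assume that $Q$ is positive and that there is a positive profile $J$ with two properties:

- $Q_i\succ J_j$ for all $i,j$;
- every profile $\theta^S=(Q_S,J_{[K]\setminus S})$, for $S\subset[K]$, has a winner.

Indeed, the first property holds when all $J_j$ are close enough to $e_1$, and the second excludes a null set of pairs $(Q,J)$.

Put $S_K=[K]$. For $r=K,\dots,1$, let $k_r$ be the winner at $\theta^{S_r}$, and put $S_{r-1}=S_r\setminus\{k_r\}$. By (D), $k_r\in S_r$. Hence $k_1,\dots,k_K$ is an ordering of the arms, with $S_r=\{k_1,\dots,k_r\}$. Choose a compact product neighborhood $V_r\subset W_{k_r}$ of $\theta^{S_r}$ that consists of positive profiles.

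**The streams.** Let $m_0=\lceil s^{1/4}\rceil$ and $m_1=\lceil s^{1/3}\rceil$. Let $\mathcal G$ be the event that the following two conditions hold for each arm $j$.

1. Its first $m_0$ samples equal a fixed sequence whose empirical distribution is within $L/m_0$ of $J_j$.
2. For every $\ell$ with $m_1\le\ell\le\lceil x_js\rceil-m_0$, its next $\ell$ samples have empirical distribution within $s^{-1/12}$ of $Q_j$.

Condition 1 has probability $e^{-O(m_0)}$. If the later samples were drawn from $Q_j$, condition 2 would have probability tending to one, by (6) and a union bound. When it holds, the likelihood ratio of $P_j$ to $Q_j$ on these samples is $\exp(-sx_j\operatorname{KL}(Q_j\|P_j)+o(s))$. Consequently,

$$
\mathbb P[\mathcal G]\ge\exp\Big(-s\sum_jx_j\operatorname{KL}(Q_j\|P_j)-o(s)\Big).
$$

**The pulls.** Consider the following deterministic schedule. After the initialization, bring every arm to $m_0$ pulls. Then, for $r=1,\dots,K$, pull $k_r$ until it has $\lceil x_{k_r}s\rceil$ pulls. Given streams in $\mathcal G$, the probability that Algorithm 1 follows this schedule is the product of the posterior probabilities of the scheduled arms. The estimates below are uniform over $\mathcal G$.

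While all counts are at most $m_0$, Lemma 1(1) gives $\Pi(V_r)\ge e^{-Cm_0}$ for every $r$. The first stage thus has probability at least $e^{-CKm_0^2}$.

During the block of $k_r$, every other arm has at least $m_0$ observations, with empirical distribution within $o(1)$ of its coordinate in $\theta^{S_r}$. By Lemma 1(2), its factor of $V_r$ has mass $1-o(1)$. The factor of $k_r$ has mass at least $e^{-Cm_1}$ during the first $m_1$ pulls of the block. Afterwards it has mass $1-o(1)$, because $m_0/m_1\to0$. The block therefore has probability at least $e^{-Cm_1^2}(1-o(1))^{O(s)}$.

Since $m_1^2=o(s)$, the whole schedule has conditional probability $e^{-o(s)}$. For large $s$, following it on $\mathcal G$ implies $\mathcal A_s$. ∎

*Proof of the lower bound in Theorem 1.* Put $s=\log T$. Take a configuration with $\min(1,b)-g>y$, and choose $\beta,\varepsilon>0$ with

$$
y+g+2\varepsilon<\beta<\min(1,b)-\varepsilon.
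$$

Consider data that satisfy

$$
|n_j/s-x_j|\le2\delta,\ \ \|q_j-Q_j\|\le\delta\quad(j\in U),\qquad
n_k\ge s/\delta,\ \ \|q_k-P_k\|\le2\delta\quad(k\notin U). \tag{7}
$$

For all sufficiently small $\delta$ and all $s\ge1/\delta$, such data satisfy

$$
\Pi(W_U)\le T^{-b+\varepsilon},\qquad\Pi(W_E)\ge T^{-g-\varepsilon}. \tag{8}
$$

Otherwise, counterexamples with $\delta\to0$ would contradict Lemma 3.

Apply Lemma 4 with targets $(x_j+\delta,Q_j)$ for $j\in U$ and $(1/\delta,P_k)$ for $k\notin U$. The resulting event $\mathcal A_s$ is determined by the first $O(\log T)$ rounds and implies (7). Its probability is at least $T^{-a-C\delta-o(1)}$, where $C$ does not depend on $\delta$.

Condition on any history in $\mathcal A_s$. The unread samples are still i.i.d. If $\Sigma_\ell$ is the centered vector of grade counts of the next $\ell$ samples of an arm $k$, then $\sup_\ell\|\Sigma_\ell\|/(n+\ell)\to0$ almost surely as $n\to\infty$, by the strong law of large numbers. So, with probability $1-o(1)$, no arm outside $U$ ever violates (7).

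Now consider the next $\lfloor T^\beta\rfloor$ rounds, which end before round $T$. By (8), the probability that an arm in $U$ is pulled in one of these rounds while (7) holds is at most $T^{\beta-b+\varepsilon}=o(1)$. Hence (7) holds throughout these rounds with probability $1-o(1)$. In that case the conditional probabilities of a mistake sum to at least $\lfloor T^\beta\rfloor T^{-g-\varepsilon}\ge T^{y+\varepsilon}$. Lemma 2 with $m=T^y$ then gives $M_T\ge T^y$ with conditional probability $1-o(1)$.

Letting $\delta\to0$ shows that the lower limit is at least $-a$. The infimum of $a$ over the configurations considered is $I(y+)$. ∎

*Proof of the upper bound in Theorem 1.* Put $s=\log T$ and $m=\lceil s^2\rceil$, with $T$ so large that $m>t_0$. In a given round, call an arm *light* if it has fewer than $m$ observations, and *heavy* otherwise. The *label* $z$ of the round consists of the set $S$ of light arms and their data. There are $s^{O(1)}$ possible labels. One run contains at most $Km+1$ of them, since the label changes only when a light arm is pulled.

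Call the data of a heavy arm $k$ *accurate* if $m\le n_k\le T$ and $\|q_k-P_k\|\le s^{-1/4}$. By (6), all heavy arms have accurate data in all rounds, except with probability $e^{-\omega(s)}$. For a label $z$, define

$$
u(z)=\max\Pi(W_{E\setminus S}),\qquad v(z)=\min\Pi(W_S),\qquad H(z)=u(z)\min\{T,1/v(z)\},
$$

where the extrema are over accurate data of the heavy arms, and $1/0=\infty$.

There are at most $Km$ pulls of light arms. By Lemma 2, their conditional probabilities sum to at most $2(K+1)m$, except with probability $e^{-m}$. Outside the exceptional events, a label $z$ therefore lasts at most $\min\{T,2(K+1)m/v(z)\}$ rounds after the initialization. Applying Lemma 2 also to the pulls of heavy arms in $E$, we obtain

$$
M_T\le Cm^2\Big(1+\max_{z\text{ occurs}}H(z)\Big)
$$

except with probability $e^{-\omega(s)}$. Hence, for large $T$,

$$
\mathbb P[M_T\ge T^y]\le e^{-\omega(s)}+s^{O(1)}\max\{\varphi(z):H(z)\ge T^y/(2Cm^2)\}.
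$$

Suppose that the upper limit in the theorem is a finite number $-\alpha$, since otherwise there is nothing to prove. Along a sequence $T\to\infty$, there are then labels with $\varphi(z)\ge T^{-\alpha-o(1)}$ and $H(z)\ge T^{y-o(1)}$. Pass to a subsequence on which $S$ is constant and, for $j\in S$, we have $n_j/s\to x_j\in[0,\infty]$ and $q_j\to Q_j$. Let $U=\{j\in S:x_j<\infty\}$. The bound on $\varphi$ forces $Q_j=P_j$ for $j\in S\setminus U$.

We have $u(z)\ge T^{y-1-o(1)}>0$, so $E\not\subset U$. Also $U\ne\emptyset$, since otherwise $P\in W_1$ and Lemma 1(2) would give $u(z)=e^{-\omega(s)}$. Thus $(U,x_U,Q_U)$ is a configuration, and it has $a\le\alpha$.

For any choice of accurate data of the heavy arms, the full data converge to this configuration. Since $W_{E\setminus S}\subset W_{E\setminus U}$ and $W_S\supset W_U$, Lemma 3 gives

$$
y\le\limsup\frac{\log H(z)}s\le\min(1,b)-g.
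$$

Therefore $\alpha\ge a\ge I(y)$. ∎

## C Proof of Theorem 2

We first deal with the configurations in which the winner itself is neglected.

**Lemma 5.** *There is $\varepsilon_0\in(0,1)$ such that $b\le(1-\varepsilon_0)a$ for every configuration with $1\in U$.*

*Proof.* Since $W_1$ is open, there is $\varepsilon_0$ such that $\vartheta=(1-\varepsilon_0)P_U+\varepsilon_0Q$ lies in $W_1[U]\subset F_U[U]$ for every $Q$. By convexity, $D(\vartheta)\le(1-\varepsilon_0)D(P_U)$. ∎

*Proof of the limit in Theorem 2.* Let $\rho'=\min(1,\rho)$. By (3) and Lemma 5, every configuration has $a+g\ge\rho'b$. If $\min(1,b)-g\ge y$, then

$$
y-a\le\min(1,b)-\rho'b\le1-\rho'.
$$

Thus $y-I(y)\le1-\rho'$. For every integer $n\ge2$,

$$
\mathbb E[M_T]\le T^{1/n}+\sum_{r=1}^{n-1}T^{(r+1)/n}\,\mathbb P[M_T\ge T^{r/n}].
$$

By Theorem 1, the upper limit is at most $1-\rho'+1/n$. Now let $n\to\infty$.

If $\rho\ge1$, the matching lower bound follows because the initialization contains a mistake. Otherwise, take a configuration in (3) with $a+g<b$, and rescale $x$ so that $b=1$. For $0<y<1-g$, Theorem 1 gives $\mathbb E[M_T]\ge T^{y-a-o(1)}$. Let $y\uparrow1-g$ and take the infimum of $a+g$. ∎

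The logarithmic bound needs a finer argument, in which the counts are compared with each other rather than with $\log T$.

**Lemma 6.** *Suppose that the instance is regular and $\rho>1$. Let $U$ be admissible and $\kappa>0$. There is $\Lambda\ge1$ such that the expected number of rounds, over the infinite horizon, in which*

$$
i_t\in E\setminus U,\qquad\min_{j\in U}n_j\ge\kappa n,\qquad\min_{k\notin U}n_k\ge\Lambda n,\qquad\text{where }n=\sum_{j\in U}n_j,
$$

*is finite.*

*Proof.* We may ignore the initialization. Below, $z$ denotes data of the arms in $U$ with total count $n$ and $\min_jn_j\ge\kappa n$. Let $p_*=\min_kP_k(1)$.

**Accurate data outside $U$.** Every configuration with all $x_j>0$ has $a+g>b$. If $b>0$, this follows from $\rho>1$ or from Lemma 5. If $b=0$, note that $a=g=0$ would imply $Q=P_U$ and $P\in F_{E\setminus U}$, which contradicts $P\in W_1$.

It follows that there is $\delta\in(0,p_*/2)$ such that

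$$
\varphi(z)\,\frac{\Pi(W_{E\setminus U})}{\Pi(W_U)}\le e^{-\delta n} \tag{9}
$$

whenever $n\ge1/\delta$ and all $k\notin U$ have $n_k\ge n/\delta$ and $\|q_k-P_k\|\le\delta$. Otherwise, a subsequence of counterexamples with $\delta\to0$ would converge at speed $n$ to a configuration with all $x_j\ge\kappa$. Lemma 3 would then give $b-a-g\ge0$.

**Arbitrary data outside $U$.** Fix this $\delta$. Let $\tau$ be the largest $\ell$ such that $\|\hat P_k(\ell)-P_k\|>\delta$ for some $k\notin U$, with $\tau=0$ if there is none. By (6), $\tau$ is almost surely finite and $\mathbb P[\tau=\ell]\le K2^Le^{-\ell\delta^2/2}$. We claim that, whatever the counts of the arms outside $U$,

$$
1/\Pi(W_U)\le\big(C(1+\tau/n)\big)^{Cn}, \tag{10}
$$

where $C$ depends only on $P$.

Put $\gamma=\frac{p_*}4\cdot\frac n{n+\tau}$. By (D), a profile lies in $O_U$ if $\theta_j(L)>1-\gamma$ for all $j\in U$ and $\theta_k(1)>\gamma$ for all $k\notin U$. These events are independent under $\Pi$, and their probabilities are bounded as follows.

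- For $j\in U$, Lemma 1(3) gives at least $\gamma^{n_j+L}$.
- For $k\notin U$ with $n_k\le\tau$, it gives at least $(1-\gamma)^{\tau+L}\ge e^{-n-L}$.
- For $k\notin U$ with $n_k>\tau$, we have $q_k(1)\ge p_*/2$. The probability of $\theta_k(1)>p_*/4$ is then at least a positive constant, by Lemma 1(2) for large $n_k$ and by Lemma 1(3) for bounded $n_k$.

Multiplying these bounds proves (10).

**Counting the rounds.** Choose $\Lambda\ge1/\delta$ so large that $C\log(C(1+u))\le u\delta^2/4$ for all $u\ge\Lambda$. For fixed $z$, let $Y_z$ be the supremum of $\Pi(W_{E\setminus U})/\Pi(W_U)$ over all counts $n_k\ge\Lambda n$, with $q_k=\hat P_k(n_k)$ for $k\notin U$. It depends only on the streams outside $U$.

Let $\mathcal T_z$ be the set of rounds at whose start the arms in $U$ have data $z$ and all other counts are at least $\Lambda n$. An arm in $U$ is pulled in at most one of these rounds. Conditioning on the past in each round, and then using the independence of the streams, we get

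$$
\mathbb E\sum_{t\in\mathcal T_z}\mathbf1\{i_t\in E\setminus U\}
=\mathbb E\sum_{t\in\mathcal T_z}\frac{\Pi_t(W_{E\setminus U})}{\Pi_t(W_U)}\mathbf1\{i_t\in U\}
\le\varphi(z)\,\mathbb E[Y_z].
$$

By (10), this is finite for every $z$. For $n\ge1/\delta$, use (9) on $\{\tau<\Lambda n\}$ and (10) on its complement:

$$
\varphi(z)\,\mathbb E[Y_z]\le e^{-\delta n}+K2^L\sum_{\ell\ge\Lambda n}e^{-\ell\delta^2/4}.
$$

At most $(n+1)^{KL}$ values of $z$ have total count $n$, so the sum over $z$ converges. ∎

*Proof of the logarithmic bound in Theorem 2.* Put $\kappa_1=1$. For $r=1,\dots,K-1$, choose $\Lambda_r\ge1$ so that Lemma 6 holds with $\kappa_r$ for all admissible sets of size $r$, and put $\kappa_{r+1}=\kappa_r/(1+\Lambda_r)$.

In a round after the initialization, order the counts as $n_{(1)}\le\dots\le n_{(K)}$, and let $\sigma_r=n_{(1)}+\dots+n_{(r)}$. Let $r$ be the first index with $n_{(r+1)}\ge\Lambda_r\sigma_r$, or $r=K$ if there is none. By induction, $n_{(1)}\ge\kappa_r\sigma_r$. Let $U$ be the set of the $r$ least pulled arms. If $i_t\in E\setminus U$, the round is counted by Lemma 6. If $i_t\in U$, the pulled arm has count at most $n_{(1)}/\kappa_K$. Hence, for every $m$, the expected number of mistakes made while $n_{(1)}<m$ is at most $Km/\kappa_K+O(1)$.

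Choose $\delta>0$ so that $W_1$ contains every profile with $\max_j\|\theta_j-P_j\|\le2\delta$. Take $m=\lceil C_0\log T\rceil$ with $C_0$ large. By (6), except with probability $O(1/T)$, we have $\|\hat P_j(n)-P_j\|\le\delta$ for all $j$ and all $n\ge m$. On this event, Lemma 1(2) gives $\Pi_t(W_1)\ge1-O(1/T)$ whenever $n_{(1)}\ge m$. The rounds with $n_{(1)}\ge m$ thus contribute $O(1)$ to $\mathbb E[M_T]$. ∎

## D Proof of Theorem 3

Since $\mu(q,q')+\mu(q',q)=1$, we have

$$
(K-1)\big(B_i(\theta)-B_k(\theta)\big)=\sum_{j=1}^K\langle\theta_i-\theta_k,w_{\theta_j}\rangle=\sum_{j=1}^K\langle\theta_j,w_{\theta_k}-w_{\theta_i}\rangle. \tag{11}
$$

If $\theta_i\succ\theta_k$, every entry of $w_{\theta_k}-w_{\theta_i}$ is positive, and so $B_i>B_k$. This proves (D). It also shows that $B_i-B_k$ is a nonzero polynomial, and that so is the expression in (4) with any fixed $l$ in place of the maximum. Ties and violations of (4) therefore form null sets.

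**Lemma 7.** *Every generic instance is regular for the Borda rule.*

*Proof.* Each score is affine in each single distribution. Let $\vartheta\in F_U[U]$. Then some $j\in U$ has $B_j\ge B_k$ for all $k\notin U$. These inequalities are strict when $\vartheta_j$ is replaced by $e_L$, because $e_L\succ P_k$. So they are strict when $\vartheta_j$ is replaced by $(1-\varepsilon)\vartheta_j+\varepsilon e_L$, for any $\varepsilon\in(0,1]$. This proves the first inclusion in (2).

Let $\vartheta\in F_{E\setminus U}[U]$. Then some $i\notin U\cup\{1\}$ has $B_i\ge B_1$, and it suffices to make this inequality strict by an arbitrarily small change of $\vartheta$. If $1\in U$, move $\vartheta_1$ toward $e_1$ and use $P_i\succ e_1$. If $1\notin U$, then $(K-1)(B_i-B_1)$ is affine in $\vartheta$ by (11). Its maximum is nonnegative, and it is nonzero by (4). Move $\vartheta$ toward a maximizer. ∎

*Proof of Theorem 3.* The regret statements follow from Lemma 7 and Theorem 2. To prove (5), put $r=\min_{i\ne1}\Delta_i/\|P_1-P_i\|$. Take a configuration in (3), so that $1\le|U|\le K-2$. Let $j_0\in U$ minimize $x_j$.

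For $0<\gamma<p_*$, the distribution $\gamma Q_{j_0}+(1-\gamma)e_L$ dominates every $P_k$. Substituting it for $Q_{j_0}$ in $Q$ gives a point of $F_U[U]$ at which $D\le x_{j_0}\log(1/\gamma)$. Hence $b\le x_{j_0}\log(1/p_*)$.

Now let $\vartheta\in F_{E\setminus U}[U]$. By (11), some $i\notin U\cup\{1\}$ satisfies

$$
\sum_{j\in U}\langle\vartheta_j-P_j,h_i\rangle\ge(K-1)\Delta_i.
$$

Since $|h_i(l)|\le\|P_1-P_i\|/2$, we get $\sum_{j\in U}\|\vartheta_j-P_j\|\ge2(K-1)r$. Pinsker's inequality gives

$$
\operatorname{KL}(Q_j\|P_j)+\operatorname{KL}(Q_j\|\vartheta_j)\ge\tfrac14\|\vartheta_j-P_j\|^2.
$$

By the Cauchy–Schwarz inequality,

$$
a+g\ge x_{j_0}\frac{(K-1)^2r^2}{K-2}\ge x_{j_0}Kr^2.
$$

Dividing by $b$ proves (5). ∎

## E Proof of Theorem 4

*Proof of the upper bound on the probability.* Put $\eta=\sqrt{(\log K)/K}$. By enlarging $C_L$, we may assume that $K$ is large. Let $\bar w=K^{-1}\sum_jw_{P_j}$, whose mean is $w_0(l)=(l-\frac12)/L$. Define

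$$
d_i=\langle e_L-P_i,w_0\rangle=\sum_{l<L}\frac{L-l}LP_i(l),\qquad\bar d_i=\langle e_L-P_i,\bar w\rangle.
$$

Then $\|e_L-P_i\|\le2Ld_i$. Let $d_{(1)}\le d_{(2)}$ be the two smallest of the $d_i$. We show that, except with probability $O(\eta)$,

$$
\max_l|\bar w(l)-w_0(l)|\le\eta,\qquad p_*\ge K^{-2},\qquad d_{(1)}\le(1-12L\eta)\,d_{(2)}. \tag{12}
$$

The first condition fails with probability at most $2L/K^2$, by Hoeffding's inequality. The second fails with probability at most $L/K$, by a union bound.

For the third, let $G$ be the continuous distribution function of $d_i$. For $d\le1/L$, the sets $\{d_i\le d\}$ are dilates of one simplex with vertex $e_L$, so $G(d)$ is proportional to $d^{L-1}$ there. We have $d_{(2)}\le1/L$ except with probability $e^{-\Omega(K)}$, and $G(d_{(1)})/G(d_{(2)})$ is uniform on $[0,1]$. The third condition thus fails with probability at most $1-(1-12L\eta)^{L-1}+e^{-\Omega(K)}=O(\eta)$.

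Assume (12), and label the arms so that $d_1=d_{(1)}$. Then $|\bar d_i-d_i|\le2L\eta d_i$. For $i\ne1$, (11) gives

$$
B_1-B_i=\frac K{K-1}(\bar d_i-\bar d_1)\ge8L\eta\,d_i,\qquad\text{while}\qquad\|P_1-P_i\|\le4Ld_i.
$$

So arm 1 is the Borda winner, and (5) yields $\rho\ge4K\eta^2/(2\log K)=2$. ∎

For the lower bound we need a counterpart of (5).

**Lemma 8.** *Suppose that arm 1 is the unique Borda winner and $P_1(L)>1-1/(4L)$. Let $U\subset[K]\setminus\{1,2\}$ be a nonempty set of arms all of whose entries are at least $1/(2L)$. If $\omega=\max_lh_2(l)-\min_lh_2(l)$ is positive, then*

$$
\min(1,\rho)\le\frac{192L^3\big((K-1)\Delta_2\big)^2}{|U|\,\omega^2}.
$$

*Proof.* Use the configuration $(U,\mathbf1,P_U)$, which has $a=0$. If $\|\vartheta_j-P_j\|\le1/(2L)$ for all $j\in U$, then $\vartheta_j(1)\ge1/(4L)$ and $P_1\succ\vartheta_j$. Such a point $\vartheta$ is not in $F_U[U]$. Hence $b\ge1/(8L^2)$.

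Put $t=2(K-1)\Delta_2/(|U|\omega)$. The claimed bound equals $48L^3|U|t^2$, so we may assume that $t\le1/(4L)$. In each arm of $U$, move mass $t$ from a minimizer of $h_2$ to a maximizer. By (11), the new profile has $B_2>B_1$. It lies in neither $F_{\{1\}}$ nor $F_U$, so it lies in $F_{E\setminus U}$. The chi-square bound on the divergence gives $g\le6L|U|t^2$, and the claim follows. ∎

*Proof of the lower bound on the probability.* Put $\pi_0=2^{-(L-1)}$, $\alpha=\pi_0/(12L)$ and $\beta=\alpha/(6L)$. Let $\lambda=\lambda_0K^{-1/(L-1)}$, where $\lambda_0>0$ depends only on $L$ and satisfies $\lambda_0<1/(4L^2)$ and $(L\lambda_0/\alpha)^{L-1}\le\pi_0/4$.

**The arms $3,\dots,K$.** Let $U$ be the set of those arms among them whose entries are all at least $1/(2L)$. Each arm has this property with probability $\pi_0$. Hence $|U|\ge\pi_0(K-2)/2\ge\pi_0K/6$ with probability at least $\pi_0/2$. Also $\Pr[1-P_j(L)\le u]=u^{L-1}$ for $u\in[0,1]$. With probability at least $\pi_0/4$, we therefore have

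$$
|U|\ge\pi_0K/6\qquad\text{and}\qquad1-P_j(L)>L\lambda/\alpha\quad\text{for all }j\ge3. \tag{13}
$$

Condition on such arms. For every $l<L$, they satisfy $\sum_{j\ge3}(w_{P_j}(L)-w_{P_j}(l))\ge|U|/(2L)\ge\alpha K$.

**The arms 1 and 2.** Require $P_2(l)\in[\lambda/3,2\lambda/3]$ for all $l<L$. Put $v=P_1-P_2$ and $H=2w_{P_2}+\sum_{j\ge3}w_{P_j}$. Since $\langle v,w_{P_1}\rangle=\langle v,w_{P_2}\rangle$, (11) gives

$$
(K-1)(B_1-B_2)=-\sum_{l<L}c_lv(l),\qquad c_l=H(L)-H(l)\in[\alpha K,K].
$$

The coefficients $c_l$ do not depend on $P_1$. Let $\zeta=\xi\lambda\sqrt{\varepsilon K}$, where $\xi\in(0,\beta/24]$ is a constant chosen below. Require

$$
v(l)\in[\beta\lambda/2,\beta\lambda]\quad(2\le l<L),\qquad0<-\sum_{l<L}c_lv(l)<\zeta.
$$

The last requirement restricts $v(1)$ to an interval of length at least $\zeta/K$. On this interval, $|v(1)|\le(\zeta+LK\beta\lambda)/(\alpha K)<\lambda/3$. Thus $P_1(l)\in(0,\lambda]$ for $l<L$, and all these choices define valid distributions. Together with (13), the requirements have probability at least

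$$
\frac{\pi_0}4\Big(\frac\lambda3\Big)^{L-1}\Big(\frac{\beta\lambda}2\Big)^{L-2}\frac\zeta K=\frac{c'_L\,\xi}{K^2}\sqrt{\frac\varepsilon K}. \tag{14}
$$

**The index.** On this event $B_1>B_2$, and for $j\ge3$,

$$
(K-1)(B_1-B_j)\ge\alpha K(1-P_j(L))-K(1-P_1(L))>0.
$$

So arm 1 is the unique Borda winner, and $P_1(L)\ge1-L\lambda>1-1/(4L)$.

Since $L\ge3$ and $v(2)=2h_2(2)-4h_2(1)$, we have $\max_l|h_2(l)|\ge\beta\lambda/12$. By (11), the mean of $h_2$ under the distribution $K^{-1}\sum_jP_j$ has absolute value at most $\zeta/K\le\beta\lambda/24$. Hence $\omega\ge\beta\lambda/24$. Lemma 8 now gives $\min(1,\rho)\le C'_L\xi^2\varepsilon$. Choose $\xi$, depending only on $L$, so that $C'_L\xi^2<1$. Then $\rho<\varepsilon$.

The same construction works for each of the $K(K-1)$ ordered pairs of arms in place of $(1,2)$. The resulting events are disjoint, because the pair consists of the only two arms with $1-P_j(L)\le L\lambda$, and its first member is the winner. Summing (14) proves the bound. ∎

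*Proof of the Bayesian statements.* Fix $K$, $L$ and $\varepsilon\in(0,1)$. The generic instances with $\rho<\varepsilon$ have positive prior probability. On each of them, $\mathbb E[R_T]/T^{1-\varepsilon}\to\infty$ by Theorem 3. By Fatou's lemma, the Bayesian regret is at least $T^{1-\varepsilon}$ for large $T$. It is also at most $T$, so it is $T^{1-o(1)}$.

For the comparison, pull each arm $n=\lceil T^{2/3}\rceil$ times and then commit to the empirical Borda winner. The scores are Lipschitz, so by (6) this choice is wrong with probability at most $C\exp(-cn\min_{i\ne1}\Delta_i^2)$, where $c$ and $C$ depend only on $K$ and $L$.

Since $w_q(L)-w_q(1)\ge1/2$ for every $q$, moving mass $t$ of $P_i$ from grade 1 to grade $L$ raises $B_i-B_k$ by at least $t/2$, for each $k\ne i$. Each of these differences therefore has a bounded density under the prior. The prior probability of a wrong choice is thus $O(n^{-1/2})$, and the expected number of mistakes is $O(n+Tn^{-1/2})=O(T^{2/3})$. ∎
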